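# Order Independent Learning and Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyarzun and Sarin (2012) call a learning rule impartial if behavior is not expected to change when all actions have the same payoff distribution. We ask which impartial learning processes are unaffected by the order in which experience arrives, assuming that every action always has positive probability. With two actions, if the response to payoffs takes infinitely many values at some state, the only solution is the Roth–Erev model applied to a nonnegative utility function. With any number of actions, if learning satisfies a separability condition and distinguishes the actions, behavior must be a personalized PageRank of accumulated utility. In both cases, a process that responds to payoffs cannot be monotonically risk neutral at all states. If it is monotonically risk averse at all states, it converges almost surely, without slow learning, to the choices of an expected utility maximizer with concave utility. An example with three actions shows that separability cannot be dropped.

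## 1 Introduction

An individual who chooses repeatedly among actions with fixed payoff distributions learns nothing about them from the order of her observations. Ignoring that order is therefore a natural requirement on learning, and it can be stated without beliefs or preferences.

Oyarzun and Sarin (2012), henceforth OS, identify another requirement of this kind. A learning rule is *impartial* if it is not expected to move probability among actions whose payoff distributions are all equal. Impartiality is necessary for learning to move, in expectation, toward the safest actions (*monotone risk aversion*) or toward first order dominant actions (*first order monotonicity*).

Among the examples of OS, the Cross (1973) model and March's (1996) fractional adjustment over gains are impartial but depend on order. The models based on average payoffs ignore order but are not impartial. The model of Roth and Erev (1995) has both properties. It is also risk averse, although it merely adds up money. We ask whether this model is an isolated case, and what the two properties together imply for behavior toward risk. Throughout, every action is assumed to retain positive probability.

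Our first result (Proposition 1) concerns two actions. Suppose that, at one state at least, the response to the payoff takes infinitely many values. Any continuous, nonconstant response qualifies. Then a process is impartial and order independent if and only if it chooses each action with probability proportional to an initial attraction plus the total *utility* that the action has earned. The utility function is nonnegative and unique up to scale. We assume no attractions, functional form, continuity, monotonicity, or bound on memory. The utility function, its additive accumulation, and proportional choice are all conclusions.

With more actions there are other solutions. We call a process *separable* if the effect of crediting a payoff to one action rather than another may depend on past payoffs, but not on past actions. The three impartial models above are separable. Proposition 2 characterizes the impartial, order independent, separable processes that distinguish the actions. Again there is a single utility function. Choice, however, is the stationary distribution of a Markov chain on the actions that restarts in proportion to accumulated utility. In other words, it is a personalized PageRank. The main step is to show that the weight given to a payoff, which could in principle be a matrix, must be a scalar multiple of one fixed matrix.

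For the processes covered by these two results, the consequences for risk are strong whenever payoffs affect behavior. Monotone risk neutrality at all states is impossible, and monotone risk aversion at all states forces utility to be concave (Proposition 3). In particular, with two actions, every process that is monotone in the sense of Börgers, Morales, and Sarin (2004) displays order effects. Moreover, monotone risk aversion or first order monotonicity at all states implies almost sure convergence to expected utility maximization (Proposition 4 and Corollary 3). OS start from a utility function and construct a slow process that learns to maximize it with high probability. Here the utility function is derived from properties of learning.

Commutative learning operators were studied by Luce (1964) and Marley (1967). The work closest to ours is Huttegger (2017), who derives the basic reinforcement model from Luce's choice axiom and Marley's conditions on the updating of propensities. Mengel and Rivas (2012) axiomatize a class containing the Roth–Erev model through conditions on how propensities are updated and translated into choices. Both approaches work with a propensity for each action. Proposition 1 restricts only the choice probabilities in one binary problem. Easley and Rustichini (1999) use an exchangeability axiom in a setting where forgone payoffs are observed. Billot et al. (2005) obtain weighted frequencies from order invariance and a concatenation axiom, with at least three alternatives.

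Our question also has relatives in Bayesian prediction, where Pólya urns are characterized by exchangeability and a "sufficientness" postulate (Zabell, 1982; Sariev and Savov, 2023). For a fixed payoff sequence, impartiality is the martingale property of Berti, Pratelli, and Rigo (2004). Chorbadzhiyska, Sariev, and Savov (2025) study this property within a class of urns. With two actions and no payoffs, our two conditions amount to exchangeability and leave the prior essentially free. Proposition 1 shows that sensitivity to payoffs removes this freedom, without a sufficientness postulate.

Finally, PageRank is due to Brin and Page (1998), and Ragain and Ugander (2016) use stationary distributions as a static model of choice. The long run optimality of Roth–Erev learning is known (Rustichini, 1999; Beggs, 2005; see also Oyarzun and Ruf, 2014). Proposition 4 determines which PageRank processes share it.

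## 2 Framework

We use the framework of OS. There is a finite set $A$ of at least two actions, and payoffs are amounts of money in $X=[x_{\min},x_{\max}]$. An *environment* $F=(F_a)_{a\in A}$ assigns a payoff distribution to each action. A *learning process* consists of a choice rule $\alpha:S\to\Delta(A)$ and a transition rule $\pi:S\times A\times X\to S$. We fix an initial state and place no restriction on the set $S$. A property holds *globally* if it holds at every state reachable from the initial one.

An *experience* is a pair $(a,x)$, written $ax$. A *history* is a finite sequence $h=(a_1x_1,\dots,a_tx_t)$. Let $p(h)\in\Delta(A)$ be the behavior at the state reached after $h$, and let $p^0=p(\emptyset)$. At that state $s$, the learning rule of OS is $L_b(s,a,x)=p_b(h,ax)$. Vectors are columns, $e_a$ is the unit vector of action $a$, and stochastic matrices have columns that sum to one.

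**Standing assumption.** $p_a(h)>0$ for all $a$ and $h$.

When expectations are taken, $p$ is also assumed to be measurable. The expected change in the probability of $b$ is
$$f_b(h)=\sum_a p_a(h)\int p_b(h,ax)\,dF_a(x)-p_b(h).$$
A rule is impartial at $h$ if $f(h)=0$ whenever all the $F_a$ coincide. By Lemma 2 of OS, this holds globally if and only if
$$p(h)=\sum_a p_a(h)\,p(h,ax)\qquad\text{for all } h \text{ and } x. \tag{1}$$
We call a process *impartial* if it satisfies (1).

A rule is *monotonically risk averse* (*first order monotone*) if, in every environment, the expected change in the probability of the set of actions that second order (first order) stochastically dominate all others is nonnegative. It is *monotonically risk neutral* if this is true both of the safest and of the riskiest actions. We use the following characterizations, which are Propositions 1 and 2 of OS and the observation following their Proposition 1.

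> A process is globally monotonically risk averse, first order monotone, or monotonically risk neutral if and only if it is impartial and, for all $h$ and $b\ne a$, the function $x\mapsto p_b(h,ax)$ is, respectively, convex, nonincreasing, or affine.

**Definition 1** *A process is* order independent *if $p(h)=p(h')$ whenever $h'$ is a rearrangement of the experiences in $h$. It is* responsive *if the set $\{p(h,ax):x\in X\}$ is infinite for some $h$ and $a$.*

Given $u:X\to[0,\infty)$, write
$$U(h)=\sum_{i=1}^t u(x_i)e_{a_i},\qquad |U(h)|=\sum_{i=1}^t u(x_i).$$

**Definition 2** *The* Roth–Erev process *with initial attractions $c\in\mathbb R^A_{++}$ and utility $u:X\to[0,\infty)$ is*
$$p(h)=\frac{c+U(h)}{C+|U(h)|},\qquad C=\sum_a c_a .$$

The original model has $u(x)=x$.

## 3 The Short Run

### 3.1 Two actions

**Proposition 1** *Let $|A|=2$. A responsive process is impartial and order independent if and only if it is a Roth–Erev process. The pair $(c,u)$ is unique up to a common positive factor.*

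We prepare the proof with two lemmas, in which $A=\{1,2\}$ and the process is impartial and order independent. With two actions, (1) reads
$$p_1(h)\,p_2(h,1x)=p_2(h)\,p_1(h,2x). \tag{2}$$
Thus the probability of the unchosen action is multiplied by the same positive factor, whichever action was chosen. Write this factor as $1/(1+r_h(x))$, where $r_h(x)>-1$. Then
$$p(h,ax)=\frac{p(h)+r_h(x)e_a}{1+r_h(x)}. \tag{3}$$
The function $r_h$ is determined by behavior, so rearranging $h$ does not change it.

Fix $h$, abbreviate $p=p(h)$ and $r=r_h$, and define
$$k_a(x,y)=(1+r(x))\,r_{h,ax}(y),\qquad D_a(x,y)=1+r(x)+k_a(x,y).$$
Note that $D_a(x,y)=(1+r(x))(1+r_{h,ax}(y))>0$. Applying (3) twice gives
$$p(h,ax,by)=\frac{p+r(x)e_a+k_a(x,y)e_b}{D_a(x,y)}. \tag{4}$$
We want to show that $k_a(x,y)=r(y)$, so that an intervening experience leaves the weight of $y$ unchanged.

**Lemma 1** *(i) If $r(x)\ne r(y)$, then $k_1(x,y)=k_2(x,y)=r(y)$. (ii) If $r(x)=r(y)$, then*
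$$\big(p_2+k_1(x,y)\big)\big(p_1+k_2(x,y)\big)=\big(p_1+r(x)\big)\big(p_2+r(x)\big)>0 .$$

**Proof.** Comparing the probability of the unchosen action in $p(h,ax,ay)=p(h,ay,ax)$ gives $D_a(x,y)=D_a(y,x)$. Call this number $D_a$.

For $a\ne b$, order independence gives $p_a(h,ax,by)+p_b(h,by,ax)=1$. By (4), the two choices of $(a,b)$ yield
$$\frac{p_1+r(x)}{D_1}+\frac{p_2+r(y)}{D_2}=1,\qquad \frac{p_1+r(y)}{D_1}+\frac{p_2+r(x)}{D_2}=1. \tag{5}$$
Subtracting, $(r(x)-r(y))(1/D_1-1/D_2)=0$. In case (i), $D_1=D_2$, and (5) shows that both equal $1+r(x)+r(y)$.

In case (ii), substitute $D_1=(p_1+r(x))+(p_2+k_1)$ and $D_2=(p_2+r(x))+(p_1+k_2)$ in (5) and clear denominators. The product is positive because $p_a+r(x)=(1+r(x))p_a(h,ax)$. ■

Call a history $h$ *rich* if $r_h$ takes infinitely many values.

**Lemma 2** *(i) If $h$ is rich then, for all $a$ and $x$,*
$$r_{h,ax}=\frac{r_h}{1+r_h(x)}, \tag{6}$$
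*and so $(h,ax)$ is rich. (ii) If $(h,ax)$ is rich for some $a$ and $x$, then $h$ is rich.*

**Proof.** (i) We must show that $k_a(x,y)=r(y)$. By Lemma 1(i), we may suppose that $r(x)=r(y)$. Choose $z$ with
$$r(z)\notin\{0,\ r(x),\ k_1(x,y),\ k_2(y,x)\}.$$
By Lemma 1(i), $r_{h,1x}(z)=r(z)/(1+r(x))$, which differs from $r_{h,1x}(y)$. We can therefore apply Lemma 1(i) at the history $(h,1x)$ to the pair $(y,z)$:
$$r_{h,1x,2y}(z)=\frac{r_{h,1x}(z)}{1+r_{h,1x}(y)}=\frac{r(z)}{D_1}.$$
In the same way, $r_{h,2y,1x}(z)=r(z)/D_2$. The two are equal by order independence, and $r(z)\ne0$. Hence $D_1=D_2$, and (5) gives the claim.

(ii) Suppose that $(h,ax)$ is rich and $h$ is not. Let $E=\{y:r(y)=r(x)\}$. Outside $E$, the function $k_a(x,\cdot)$ equals $r$ and takes finitely many values. So it takes infinitely many values on $E$. By Lemma 1(ii), each of $k_1(x,y)$ and $k_2(x,y)$ determines the other for $y\in E$. Thus both take infinitely many values on $E$, and both $(h,1x)$ and $(h,2x)$ are rich.

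By part (i), the function $r_{h,1x,2x}=r_{h,2x,1x}$ is a positive multiple of $r_{h,1x}$ and of $r_{h,2x}$. Therefore $k_2(x,\cdot)=\gamma k_1(x,\cdot)$ for some $\gamma>0$. By Lemma 1(ii), the quadratic equation
$$(p_2+k)(p_1+\gamma k)=(p_1+r(x))(p_2+r(x))$$
has infinitely many roots $k$, a contradiction. ■

**Proof of Proposition 1.** *Necessity.* Responsiveness says that some history is rich. By Lemma 2(ii), the empty history is rich. By Lemma 2(i), equation (6) then holds at every history. Put $u=r_\emptyset$. Induction using (3) and (6) gives $1+\sum_i u(x_i)>0$ and
$$r_h=\frac{u}{1+\sum_i u(x_i)},\qquad p(h)=\frac{p^0+\sum_i u(x_i)e_{a_i}}{1+\sum_i u(x_i)}.$$
Since $1+mu(x)>0$ for every integer $m\geq1$, we have $u\ge0$.

*Sufficiency.* A Roth–Erev process is order independent. It satisfies (3) with $r_h=u/(C+|U(h)|)$, and hence it satisfies (1). Uniqueness follows from $c/C=p^0$ and $u/C=r_\emptyset$. ■

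For processes that are continuous in payoffs, the classification can be completed. Let $N_a$ be the number of times that $a$ occurs in $h$.

**Corollary 1** *Let $|A|=2$, and let $x\mapsto p(h,ax)$ be continuous for all $h$ and $a$. The process is impartial and order independent if and only if it is a Roth–Erev process, or it ignores payoffs and*
$$p_1(h)=\frac{\int\theta^{N_1+1}(1-\theta)^{N_2}\,d\nu(\theta)}{\int\theta^{N_1}(1-\theta)^{N_2}\,d\nu(\theta)} \tag{7}$$
*for a probability measure $\nu$ on $[0,1]$ with $\nu((0,1))>0$.*

**Proof.** Suppose that the process is impartial and order independent but not responsive. By continuity, the last payoff never affects behavior. By order independence, no payoff does. Equation (2) then says that the probability of a sequence of actions is unchanged when two adjacent actions are exchanged. De Finetti's theorem gives (7), and the standing assumption gives $\nu((0,1))>0$. Conversely, (7) is order independent and satisfies (2). ■

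### 3.2 Any number of actions

**Definition 3** *A process is* separable *if, for all $a$, $b$ and $x$, the difference $p(h,ax)-p(h,bx)$ depends on $h$ only through its sequence of payoffs. It* distinguishes the actions *if for all $a\ne b$ there is an $x$ with $p(ax)\ne p(bx)$.*

A *switching matrix* $M$ is the generator of an irreducible continuous time Markov chain on $A$. Its entry $M_{ba}\ge0$ is the rate of moving from $a$ to $b\neq a$, and its columns sum to zero.

**Definition 4** *In the* PageRank process *with switching matrix $M$ and utility $u:X\to[0,\infty)$, $p(h)$ is the unique probability vector such that*
$$\big(|U(h)|\,I-M\big)\,p(h)=U(h). \tag{8}$$

One may think of an individual whose attention moves among the actions at the rates $M$, and is also drawn to each action $a$ at rate $U_a(h)$. She chooses according to the stationary distribution of her attention. The Roth–Erev process is the case $M=c\mathbf 1^\top-CI$, in which the rate of moving to an action does not depend on the point of departure. With two actions, every switching matrix has this form. With more, a reward can spill over to nearby actions.

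**Proposition 2** *A process is impartial, order independent, separable, and distinguishes the actions if and only if it is a PageRank process with $u\not\equiv0$. The pair $(M,u)$ is unique up to a common positive factor.*

Necessity rests on three lemmas, in which the process is impartial, order independent, and separable. The first represents it with a matrix in place of each utility. The other two use the nonnegativity of probabilities to show that these matrices are proportional. Let $V=\{v\in\mathbb R^A:\sum_a v_a=0\}$.

**Lemma 3** *There are linear maps $R(x):V\to V$ such that, for every history, $I+\sum_iR(x_i)$ is invertible and*
$$p(h)-p^0=\Big(I+\sum_i R(x_i)\Big)^{-1}\sum_i R(x_i)(e_{a_i}-p^0). \tag{9}$$

**Proof.** The matrix with columns $p(h,ax)$, $a\in A$, is stochastic and strictly positive. By (1) it fixes $p(h)$, and by the Perron–Frobenius theorem its only fixed vectors are multiples of $p(h)$. Let $\Lambda$ be its restriction to $V$. Then $I-\Lambda$ is invertible, and $p(h,ax)-p(h)=\Lambda(e_a-p(h))$. Equivalently,
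$$p(h,ax)-p^0=(I-\Lambda)(p(h)-p^0)+\Lambda(e_a-p^0).$$
By separability, $\Lambda$ depends only on the payoffs.

Fix $x_1,\dots,x_t$, with corresponding maps $\Lambda_1,\dots,\Lambda_t$. Iterating,
$$p(h)-p^0=\sum_iB_i(e_{a_i}-p^0),\qquad B_i=(I-\Lambda_t)\cdots(I-\Lambda_{i+1})\Lambda_i .$$
Put $Z=(I-\Lambda_t)\cdots(I-\Lambda_1)$, which equals $I-\sum_iB_i$. Then $B_1=ZR(x_1)$, where $R(x_1)=(I-\Lambda_1)^{-1}\Lambda_1$ depends only on $x_1$.

The vector $B_i(e_a-e_b)$ is the change in $p(h)$ when the $i$th action is changed from $b$ to $a$. By order independence, rearranging the payoffs therefore rearranges the $B_i$ and leaves $Z$ unchanged. Moving $x_i$ to the front gives $B_i=ZR(x_i)$. Summing over $i$ gives $Z(I+\sum_iR(x_i))=I$. ■

**Lemma 4** *Let $R=R(x_1)+\dots+R(x_t)$. There is a partition of $A$ such that $\ker R$ consists of the vectors whose coordinates sum to zero on each cell.*

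**Proof.** Let the $a$th column of $P_m$ be the behavior after action $a$ has yielded the list $x_1,\dots,x_t$ a total of $m$ times. Then $P_m$ is stochastic. By (9), $P_mp^0=p^0$, and $P_m=(I+mR)^{-1}mR$ on $V$. Let $P$ be a limit point of the sequence $(P_m)$.

On $V$ we have $R(I-P_m)=P_m/m\to0$, so $R=RP$. Also, $Rv=0$ implies $Pv=0$, and $\ker P\subset V$ because $P$ is stochastic. Hence $\ker P=\ker R$. For $v\in V$, the equality $R(v-Pv)=0$ now gives $P^2v=Pv$. Together with $Pp^0=p^0$, this shows that $P^2=P$.

The structure of such matrices is classical. Since $p^0$ is strictly positive and stationary, every communicating class of $P$ is closed. Since $P^2=P$, each column is a stationary distribution, and so it is the unique one supported on its class. Thus $Pv=0$ exactly when $v$ sums to zero on each class. ■

**Lemma 5** *For all $x$ and $y$ there is $\lambda\in[0,1]$ with $R(x)=\lambda\,(R(x)+R(y))$.*

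**Proof.** Identify the dual of $V$ with the functions on $A$ modulo constants. Give it the norm $\|\varphi\|=\max\varphi-\min\varphi$, and denote adjoints by stars. In the notation of Lemma 3,
$$\langle\varphi,\,p(h)-p^0\rangle=\sum_i\langle B_i^*\varphi,\,e_{a_i}-p^0\rangle .$$
Hold the payoffs fixed and vary the actions. The maximum and the minimum of the right side differ by $\sum_i\|B_i^*\varphi\|$. Those of the left side differ by at most $\|\varphi\|$, because $p(h)$ is a probability vector. Hence $\sum_i\|B_i^*\varphi\|\le\|\varphi\|$.

Let $R=R(x)+R(y)$. Apply the last inequality to $m$ copies each of $x$ and $y$, with $\varphi=(I+mR^*)g$ for an arbitrary $g$. Then $B_i^*\varphi=R(x_i)^*g$. Dividing by $m$ and letting $m\to\infty$,
$$\|R(x)^*g\|+\|R(y)^*g\|\le\|R^*g\| .$$
If $R=0$, this proves the lemma. Otherwise it shows that $T(R^*g)=R(x)^*g$ defines a linear map on the range of $R^*$, and that on this range
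$$\|T\varphi\|+\|\varphi-T\varphi\|\le\|\varphi\|.$$

By Lemma 4, the range of $R^*$ consists of the functions that are constant on the cells of a partition. There are at least two cells. Let $\varphi=1_E$ for a cell $E$. For all $a\in E$ and $b\notin E$,
$$1=\langle T\varphi,e_a-e_b\rangle+\langle\varphi-T\varphi,e_a-e_b\rangle\le\|T\varphi\|+\|\varphi-T\varphi\|\le1 .$$
Thus $T\varphi(a)-T\varphi(b)=\|T\varphi\|$ for all such $a$ and $b$. This means that $T1_E=\lambda_E1_E$ with $\lambda_E\in[0,1]$.

Finally, $\sum_E1_E$ is constant, so its image $\sum_E\lambda_E1_E$ is constant too. Hence all the $\lambda_E$ equal one number $\lambda$, and $R(x)=\lambda R$. ■

**Proof of Proposition 2.** *Necessity.* Since the process distinguishes the actions, $\bar R=R(\bar x)\ne0$ for some $\bar x$. By Lemma 5, $R(x)=u(x)\bar R$ with $u\ge0$ and $u(\bar x)=1$. By (9), distinguishing the actions further requires $\bar R(e_a-e_b)\ne0$ for all $a\ne b$. So the cells in Lemma 4 are singletons, and $\bar R$ is invertible.

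Define $M$ by $Mp^0=0$ and $M=-\bar R^{-1}$ on $V$. Its columns sum to zero. Equation (9) reads
$$(I+|U(h)|\bar R)(p(h)-p^0)=\bar R\,(U(h)-|U(h)|p^0),$$
and multiplying by $\bar R^{-1}$ gives (8).

Let $h$ consist of $m$ copies of $a\bar x$. Then (8) says that $Mp(h)=m(p(h)-e_a)$. Thus $p(h)\to e_a$ as $m\to\infty$, while $(Mp(h))_b>0$ for $b\ne a$. In the limit, $M_{ba}\ge0$, so $M$ is a generator. Its communicating classes are closed because $p^0$ is strictly positive. There is only one class because $\ker M$ has dimension one.

*Sufficiency.* Choose $\kappa>\max_a|M_{aa}|$. For $\sigma>0$,
$$(\sigma I-M)^{-1}=\sum_{j\ge0}\frac{(M+\kappa I)^j}{(\sigma+\kappa)^{j+1}}$$
is strictly positive and has column sums $1/\sigma$. When $U(h)=0$, $p(h)$ is the stationary distribution of $M$. So (8) always defines a strictly positive probability vector, which does not depend on the order of $h$.

The restriction of $\sigma I-M$ to $V$ has an inverse $G(\sigma)$ for every $\sigma\ge0$. Comparing (8) at $h$ and at $(h,ax)$ gives
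$$p(h,ax)=p(h)+u(x)\,G\big(|U(h)|+u(x)\big)\,(e_a-p(h)). \tag{10}$$
It follows that the process is impartial, is separable, and distinguishes the actions.

For uniqueness, (10) shows that the map $R(x)$ constructed from behavior in Lemma 3 equals $u(x)G(0)$. Together with $Mp^0=0$, this determines $(M,u)$ up to scale. ■

A familiar independence condition can replace the conditions of Definition 3, and it singles out the Roth–Erev model.

**Remark 1** *Let $|A|\ge3$. An impartial and order independent process is a Roth–Erev process if and only if no experience changes the ratio of the probabilities of two unchosen actions.*

**Proof.** Roth–Erev processes satisfy the condition. Conversely, the condition gives $p(h,ax)=p(h)+\lambda_a(e_a-p(h))$ with $\lambda_a<1$. By (1), $\lambda_b=\sum_ap_a(h)\lambda_a$ for all $b$. So (3) and (4) hold. Take distinct actions $a,b,d$, and compare the ratio of the probabilities of $b$ and $d$ in $p(h,ax,by)=p(h,by,ax)$. This gives $k_a(x,y)=r(y)$, which is (6). The induction in the proof of Proposition 1 finishes the argument. ■

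### 3.3 Behavior toward risk

The long run results of OS use a *non-shrinking condition* (NSC). It requires that, whenever $b\neq a$ and $F'_a$ strictly second order stochastically dominates $F_a$,
$$\inf_h\ \frac{1}{p_b(h)}\left(\int p_b(h,ax)\,dF_a(x)-\int p_b(h,ax)\,dF_a'(x)\right)>0 .$$

**Proposition 3** *Consider a PageRank process with nonconstant $u$.*

*(i) If it is globally monotonically risk averse (first order monotone), then $u$ is concave (nondecreasing), and all off-diagonal entries of $M$ are positive.*

*(ii) If $u$ is concave (nondecreasing), and $M$ lies in a certain relatively open set of switching matrices that contains all the Roth–Erev matrices, then the process is globally monotonically risk averse (first order monotone). The set does not depend on $u$.*

*(iii) The process is not globally monotonically risk neutral, and it violates the NSC.*

The proof is in the Appendix. For two actions, we obtain a statement that mentions neither separability nor impartiality.

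**Corollary 2** *Let $|A|=2$ and let the process be order independent. If it is responsive, then it is globally monotonically risk averse (first order monotone) if and only if it is a Roth–Erev process with concave (nondecreasing) utility. If it is globally monotonically risk neutral, then it ignores payoffs.*

**Proof.** Each of the three properties implies impartiality. The first claim follows from Propositions 1 and 3. A monotonically risk neutral process is continuous in payoffs, so the second follows from Corollary 1 and Proposition 3(iii). ■

The monotone rules of Börgers, Morales, and Sarin (2004) respond to payoffs, and OS show that they are monotonically risk neutral. With two actions, therefore, no way of adjusting their step sizes to the history can remove order effects while both actions keep positive probability.

The representation also determines how risk attitudes change with experience. For a Roth–Erev process, put $\sigma=C+|U(h)|$ and $v_\sigma=u/(\sigma+u)$. By (3),
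$$f_a(h)=p_a(h)\Big(\int v_\sigma\,dF_a-\sum_bp_b(h)\int v_\sigma\,dF_b\Big).$$
In the short run the individual thus evaluates actions by $v_\sigma$, which is a strictly concave increasing transformation of $u$. For $\sigma<\sigma'$ we have $v_\sigma=\sigma'v_{\sigma'}/(\sigma+(\sigma'-\sigma)v_{\sigma'})$, which is a strictly concave increasing transformation of $v_{\sigma'}$. Since $\sigma$ never falls, the conditions of Proposition 1 imply that short run risk aversion can only decline along a history.

## 4 Examples

The following examples show the role of each hypothesis.

**Example 1** *(Order effects.)* Let $p(h,ax)=p(h)+\lambda(x)(e_a-p(h))$ with $0\le\lambda(x)<1$. This covers the Cross model with payoffs below one, and March's fractional adjustment over gains. The process is impartial and separable, but
$$p(h,ax,by)-p(h,by,ax)=\lambda(x)\lambda(y)(e_b-e_a).$$
The more recent action is favored.

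**Example 2** *(Disappointment.)* In a Roth–Erev process, no experience lowers the probability of the chosen action. Consider any responsive, order independent process with two actions in which some experience does lower it. By Proposition 1, this process is not impartial. At some state it is therefore neither first order monotone nor monotonically risk averse. OS verify this failure directly for models based on average payoffs. Proposition 1 shows that it cannot be repaired while order independence, responsiveness, and disappointment are retained.

**Example 3** *(Coarse responses.)* Use (7), but let $N_a$ count only the experiences with $a$ whose payoff exceeds a fixed interior threshold. Let $\nu$ consist of two atoms in $(0,1)$. The process is impartial and order independent, and it depends on payoffs. Its choice probabilities vary but stay bounded away from zero, so it is not a Roth–Erev process. Thus, without continuity, responsiveness cannot be weakened to mere dependence on payoffs.

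**Example 4** *(Two utilities.)* Let $A=\{1,2,3\}$ and $X=[0,1]$. Let $U$ and $W$ be the accumulated utilities for
$$u(x)=2+x,\qquad w(x)=1+x+\sqrt x .$$
As in a Pólya tree (Mauldin, Sudderth, and Williams, 1992), one urn chooses between $\{1,2\}$ and $3$, and a second urn chooses within the pair:
$$p_3=\frac{1+U_3}{3+|U|},\qquad p_a=\frac{2+U_1+U_2}{3+|U|}\cdot\frac{1+W_a}{2+W_1+W_2}\quad(a=1,2).$$
This process is order independent and responsive, and it distinguishes the actions.

It is also impartial. For a given payoff, the new value of the first factor depends only on whether the pair is chosen. In either event, the conditional expectation of the second factor is its current value. The first factor is itself impartial.

The process is globally first order monotone and monotonically risk averse. Put $\sigma=3+|U|$, $\beta=2+U_1+U_2$, and $\omega=2+W_1+W_2\le\beta$. As a function of $x$, the probability of an unchosen action is a positive multiple of either $1/(\sigma+u(x))$ or
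$$\frac1{\sigma+u(x)}\cdot\frac{\beta+u(x)}{\omega+w(x)}=\frac1{\sigma+u(x)}\left(1+\frac{\beta-\omega+1-\sqrt x}{\omega+w(x)}\right).$$
Both are nonincreasing and convex, since nonnegative functions with these properties are closed under sums and products.

The process is not separable. When all payoffs are zero, $p_1(h,1x)-p_1(h,2x)$ equals $3/14$ after one experience with action 1, and $4/21$ after one experience with action 3. We return to its long run behavior below.

## 5 The Long Run

Fix an environment, with payoffs drawn independently over time. Let $h_t$ be the history after $t$ periods and $N_a(t)$ the number of times $a$ has been chosen. Put $\bar u_a=\int u\,dF_a$ and $\bar u^*=\max_a\bar u_a$.

**Proposition 4** *Consider a PageRank process whose utility is bounded, measurable, and nonconstant.*

*(i) Suppose that all off-diagonal entries of $M$ are positive. In every environment, almost surely, $p_a(h_t)\to0$ for each $a$ with $\bar u_a<\bar u^*$. If $\bar u^*>0$, then almost surely $\log N_a(t)/\log t\to\bar u_a/\bar u^*$ for all $a$.*

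*(ii) Suppose that some off-diagonal entry of $M$ is zero. Then there is an environment with a unique expected utility maximizing action that, with positive probability, is never chosen.*

The proof is in the Appendix. The failure in (ii) occurs when attention can reach the best action only by way of inferior ones. By Proposition 3(i), the short run properties of OS exclude this. Combining our results gives the following.

**Corollary 3** *Let a process be order independent and responsive. Suppose either that $|A|=2$, or that the process is separable and distinguishes the actions. If it is globally monotonically risk averse (first order monotone), then there is a nonconstant concave (nondecreasing) function $u$ such that, in every environment, the probability of choosing a maximizer of $\int u\,dF_a$ converges to one almost surely.*

**Proof.** The process is impartial. By Proposition 1 or 2, it is a PageRank process, and responsiveness makes $u$ nonconstant. By Proposition 3(i), $M$ has positive off-diagonal entries and $u$ is concave (nondecreasing). Such a function on $X$ is bounded and measurable. Apply Proposition 4(i). ■

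Learning need not be slow here, and the NSC necessarily fails. There is a cost, however. By Proposition 4(i), an inferior action with positive expected utility is chosen a number of times that grows like a power of $t$.

To see that separability cannot be dropped, return to Example 4. Let one action be a fair lottery on $\{0,1\}$, and let the other two pay $z\in[4/9,1/2)$ for sure. The utility $u$ strictly prefers the lottery, while $w$ strictly prefers $z$.

If the lottery is action 3, the first urn is a Roth–Erev process choosing between $z$ and the lottery. By Proposition 4(i), the probability of the lottery tends to one almost surely.

If the lottery is action 1, the pair $\{1,2\}$ is still chosen infinitely often, since $p_1+p_2\ge2/(3+3t)$. At those dates the second urn is a Roth–Erev process with utility $w$. So the probability of the lottery tends to zero almost surely.

The long run choice thus depends on how the actions are labeled. A utility function consistent with these choices would make every $z\in[4/9,1/2)$ indifferent to the lottery. No strictly increasing utility function does so.

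## 6 Discussion

OS leave open the axiomatic foundation of learning processes in their framework. They also leave open when learning should be defined over utilities rather than money. For responsive binary choice, Proposition 1 gives one answer to both questions: impartiality and order independence imply that behavior is a Roth–Erev process in utilities. The initial behavior and the response to the first payoff then determine behavior after every history. Lemma 1(i) offers a test that involves only two successive experiences.

With three or more actions our classification is conditional. It uses either the conditions of Definition 3 or the condition in Remark 1. Example 4 shows that some additional hypothesis is needed to obtain a single utility function, even for processes that are first order monotone and monotonically risk averse. We have not described all impartial and order independent processes in this case. Nor have we treated processes that can assign probability zero to an action.

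## 7 Appendix

**Proof of Proposition 3**

For $U\in\mathbb R^A_+$, let $q(U)$ be the solution of (8). It is continuous, since $q(U)=p^0+G(|U|)(U-|U|p^0)$. Note that
$$p_b(h,ax)=q_b\big(U(h)+u(x)e_a\big).$$
For $\sigma=|U|>0$, let $K=\sigma(\sigma I-M)^{-1}$, so that $q=KU/\sigma$. Differentiating (8) with respect to $U_a$ gives
$$\partial_aq=\sigma^{-1}K(e_a-q),\qquad \partial_a^2q=-2\sigma^{-2}K^2(e_a-q).$$
Fix $b\ne a$. For $j=1,2$ and $d\in A$, put $\Delta_j(d)=(K^{j+1})_{bd}-(K^j)_{ba}$. Then
$$\partial_aq_b=-\frac1\sigma\sum_d\frac{U_d}{\sigma}\Delta_1(d),\qquad \partial_a^2q_b=\frac2{\sigma^2}\sum_d\frac{U_d}{\sigma}\Delta_2(d). \tag{11}$$
As $\sigma\to\infty$, we have $K^j=I+jM/\sigma+O(\sigma^{-2})$, uniformly over bounded sets of matrices $M$. Hence
$$\Delta_j(d)=1_{\{d=b\}}+\frac{(j+1)M_{bd}-jM_{ba}}{\sigma}+O(\sigma^{-2}). \tag{12}$$
Fix $\bar x$ with $u(\bar x)>0$.

(i) Let $h$ consist of $m$ copies of $b\bar x$, and let $m\to\infty$. Then $p(h)\to e_b$. By (10), for $a\ne b$ and every $x$,
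$$|U(h)|\,\big(p_b(h,ax)-p_b(h)\big)\to-u(x). \tag{13}$$
A pointwise limit of convex (nonincreasing) functions is convex (nonincreasing). So $u$ is concave (nondecreasing), and in particular bounded.

Suppose that $M_{bd}=0$ for some $d\ne b$. By irreducibility, $M_{ba}>0$ for some $a\notin\{b,d\}$. Let $h$ consist of $m$ copies of $d\bar x$, and define $\psi(z)=q_b(U(h)+ze_a)$ for $0\le z\le\sup u$. In (11), the weight on $d$ is $1-O(1/m)$ and the remaining weight is on $a$. By (12), the two sums in (11) equal $-jM_{ba}/\sigma+O(\sigma^{-2})$, uniformly in $z$. For large $m$, therefore, $\psi$ is strictly increasing and strictly concave.

Now $p_b(h,ax)=\psi(u(x))$. If $u$ is nonconstant and nondecreasing, this function is not nonincreasing. If $u$ is concave and $u(x)\ne u(y)$, then
$$\psi\Big(u\big(\tfrac{x+y}2\big)\Big)\ge\psi\Big(\tfrac{u(x)+u(y)}2\Big)>\frac{\psi(u(x))+\psi(u(y))}2,$$
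so the function is not convex. Either conclusion contradicts the hypothesis.

(ii) It suffices to show that, for all switching matrices near a given $M_0=c\mathbf 1^\top-CI$, all the $\Delta_j(d)$ are positive for all $\sigma>0$. By (11), $q_b$ is then nonincreasing and convex in $U_a$. Its composition with a concave (nondecreasing) $u$ is convex (nonincreasing).

For $d\ne b$, the coefficient $(j+1)M_{bd}-jM_{ba}$ equals $c_b>0$ at $M_0$. So (12) gives a number $\bar\sigma$ and a neighborhood of $M_0$ on which all the $\Delta_j(d)$ are positive for $\sigma\ge\bar\sigma$.

For $\sigma\le\bar\sigma$, put $\Pi=p^0\mathbf 1^\top$ and $H=G(\sigma)(I-\Pi)$. Then $K^j=\Pi+\sigma^jH^j$, and
$$\sigma^{-j}\Delta_j(d)=\sigma(H^{j+1})_{bd}-(H^j)_{ba}.$$
The right side is jointly continuous in $M$ and $\sigma\in[0,\bar\sigma]$. At $M_0$ we have $H=(I-\Pi)/(\sigma+C)$, and the right side is at least $Cp^0_b/(\sigma+C)^{j+1}>0$. By compactness, it remains positive on a neighborhood of $M_0$.

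(iii) Suppose that the process is globally monotonically risk neutral. By (13), $u$ is affine, so its range is a nondegenerate interval. The vector $p(ax)=q(u(x)e_a)$ is affine in $x$. Hence the rational function $z\mapsto q(ze_a)$ is affine on an interval, and therefore on $[0,\infty)$. Being bounded, it is constant. But it equals $p^0$ at zero and tends to $e_a$ at infinity, a contradiction.

Finally, take $F_a$ and $F'_a$ with finite supports in the NSC. Along the histories used in (13), the expression inside the infimum tends to zero. ■

**Proof of Proposition 4**

We use the following form of the conditional Borel–Cantelli lemma (Freedman, 1973). If $(Y_t)$ is adapted and takes values in $[0,1]$, then almost surely $\sum Y_t$ and $\sum E[Y_t\mid\mathcal F_{t-1}]$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one. All statements below hold almost surely, and we suppress $t$ where possible.

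Equation (8) gives
$$|U|\,p_a=U_a+O(1),\qquad \big(|U|+|M_{aa}|\big)p_a=U_a+\sum_{d\ne a}M_{ad}\,p_d. \tag{14}$$
Suppose that $\bar u_a>0$, and consider the event $N_a\to\infty$. The strong law gives $U_a\sim\bar u_aN_a$, and so
$$\frac{p_a}{N_a+1}\sim\frac{\bar u_a}{1+|U|}.$$
Let $Y_{t+1}=1_{\{a_{t+1}=a\}}/(N_a(t)+1)$. Its conditional mean is the left side above, and its partial sums are $1+\frac12+\dots+\frac1{N_a}$. On this event, therefore,
$$\log N_a(t)\sim\bar u_a\tau_t,\qquad\text{where }\ \tau_t=\sum_{i<t}\frac1{1+|U(h_i)|}. \tag{15}$$

(i) If $\bar u^*=0$, there is nothing to prove. Suppose that $\bar u^*>0$, and let $\varepsilon>0$ be the smallest off-diagonal entry of $M$. By (14),
$$p_a\ge\frac{\varepsilon}{|U|+|M_{aa}|+\varepsilon}.$$
Since $|U(h_t)|\le t\sup u$, every action is chosen infinitely often. In particular, $|U|\to\infty$.

Let $\bar u_a<\bar u^*$. If $\bar u_a=0$, then $U_a=0$. Otherwise, (15) shows that $N_a$ is negligible relative to the count of any maximizer. In both cases $U_a/|U|\to0$, and $p_a\to0$ by (14).

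It follows that $N_a(t)=o(t)$ for each such $a$. So the largest count among the maximizers is of order $t$, and (15) gives $\bar u^*\tau_t\sim\log t$. This proves the second claim when $\bar u_a>0$. If $\bar u_a=0$, then $|U|\sim\bar u^*t$ and (14) give $p_a=O(1/t)$. Hence $N_a(t)=O(\log t)$, and the claim holds in this case too.

(ii) Let $M_{bd}=0$ with $b\ne d$, and choose $x,y$ with $u(x)>u(y)$. Let $b$ pay $x$ with probability 1, let $d$ pay $x$ with probability $2/3$, and let every other action pay $x$ with probability $1/3$. The payoff is $y$ otherwise. Then $\bar u_b>\bar u_d>\bar u_a>0$ for all $a\notin\{b,d\}$.

Consider the auxiliary process that never chooses $b$, and chooses each $a\ne b$ with probability $p_a(h_t)/(1-p_b(h_t))$. The probability that the original process never chooses $b$ is the auxiliary expectation of $\prod_t(1-p_b(h_t))$. It therefore suffices to show that $\sum_tp_b(h_t)<\infty$ with positive auxiliary probability.

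In the auxiliary process, $U_b=0$ and $|U|$ grows linearly. So $p_b\to0$, and (15) still holds for every action that is chosen infinitely often. Consider the event that the first experience is $dx$, which has positive probability. On this event, (14) gives $p_d\ge u(x)/(|U|+|M_{dd}|)$, so $d$ is chosen infinitely often.

Since $N_d(t)\le t$, equation (15) gives a $\gamma\in(0,1)$ with $N_a(t)=O(t^\gamma)$ for all $a\notin\{b,d\}$. By (14), $p_a=O(t^{\gamma-1})$ for these actions. Since $U_b=0$ and $M_{bd}=0$, the second part of (14) gives $p_b=O(t^{\gamma-2})$, which is summable. ■
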